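# Combining Qualitative and Metric Constraint Languages over Separate Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We study constraint formalisms on arbitrary domains, each with variables of its own, that are joined by finitely many Boolean combinations of their relations. For every finite language of this kind, satisfiability is either NP-hard or polynomial-time Turing equivalent to a list of unmixed problems, one for each formalism. Hence, if each formalism has a dichotomy between P and NP-hardness, so has the combination. For ω-categorical formalisms, the Bodirsky–Pinsker tractability criterion likewise passes to products equipped with equality on each coordinate.

As an application, we obtain a P versus NP-complete dichotomy for finite languages that mix intervals, real numbers, time points and finite-domain variables in this way, provided that Allen's basic relations and the relations of linear programming are present. When linear programming is one of two parts, the boundary is governed by almost convexity.

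## 1. Introduction

A temporal knowledge base seldom stays within one calculus. It may contain linear constraints on dates, relations between intervals (Allen, 1983), and finite-valued properties, together with rules connecting all three. Even when each part is tractable, the connecting rules can make the whole NP-hard. One would like to know what else can happen.

Drakengren and Jonsson (1997) gave an early positive result. Their algorithm for interval algebras with metric time runs a solver for Horn disjunctive linear relations (Horn DLRs) on the starting points and a point algebra solver on the ending points. Forced equalities are passed from the first to the second. This works because the solution sets of Horn DLRs are *almost convex*. Krokhin, Jeavons and Jonsson (2003, 2004) later classified all subclasses of Allen's algebra, with and without constraints on lengths.

Most general results on combination rest on a condition such as convexity or independence (Nelson and Oppen, 1979; Cohen et al., 2000; Broxvall et al., 2002). For theories that share their variables, a setting different from ours, there are classifications by Bodirsky and Greiner (2020) and Bodirsky, Greiner and Rydval (2022). The closest earlier work is that of Bodirsky, Jonsson, Martin, Mottet and Semanišinová (2024). They classify the first-order expansions of algebraic powers of $(\mathbb Q;<)$, using detailed knowledge of the tractable temporal languages.

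This paper shows that a dichotomy can be transferred with no knowledge of the parts. First, we prove that a combination over separate variables is NP-hard or exactly as hard as certain unmixed languages that it simulates (Theorem 3.3). No assumption is made on the domains. Dichotomies therefore pass to products (Corollary 4.5), including products of qualitative and metric formalisms. Second, when one of two parts contains linear programming, we show that failure of almost convexity gives NP-hardness, and that otherwise a simple exchange between two solvers is complete (Theorem 6.2).

The proof attaches a finite algebra to each combination. Its elements are built from boxes contained in the mixed relations, much as in the biclique construction used for promise problems by Wrochna and Živný (2020). This algebra yields either a hardness gadget or an algorithm. The algorithm borrows its recursion from Bulatov (2017) and its consistency tests from Zhuk (2020), and relies on a structure theorem of Zhuk (2024). The main difficulty is to put only such questions to the solvers as the combined language itself can express.

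Section 2 gives background. Section 3 defines combined languages and presents the main theorem and the algorithm. Section 4 proves the main theorem and its corollaries, and Section 5 verifies the algorithm. Section 6 treats metric time. Sections 7 and 8 contain a discussion and conclusions.

## 2. Constraint Languages

**Definition 2.1 (Language, $CSP(\Gamma)$, Definable)**
A *sort* is a nonempty set. Every variable and every argument of a relation has a sort. A *language* $\Gamma$ is a finite set of relations. An instance of $CSP(\Gamma)$ consists of finitely many variables and constraints $R(x_1,\dots,x_n)$ with $R\in\Gamma$, and the question is whether it has a solution.

A relation is *$\Gamma$-definable* if it is the set of values taken by some tuple of variables, possibly with repetitions, in the solutions of some instance. □

These are the primitive positive (pp) definable relations. They are closed under conjunction, identification of variables and existential quantification.

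**Definition 2.2 (Simulation)**
$\Gamma$ *simulates* a one-sorted language $\Delta$ if there is a structure $\mathfrak P$ of the same signature as $\Delta$ such that

- its domain is a $\Gamma$-definable set of tuples, and its relations are $\Gamma$-definable;
- $\Delta$ has a homomorphism to $\mathfrak P$, and every finite substructure of $\mathfrak P$ has a homomorphism to $\Delta$. □

The same instances are then satisfiable in $\Delta$ and $\mathfrak P$. Substituting definitions reduces $CSP(\Delta)$ to $CSP(\Gamma)$ in polynomial time.

Suppose that $\Gamma$ has one countable sort and $\Delta$ is ω-categorical, a term in which we include finite structures. Then König's lemma gives a homomorphism from all of $\mathfrak P$ to $\Delta$. So $\Gamma$ *pp-constructs* $\Delta$, that is, $\Delta$ is homomorphically equivalent to a structure pp-interpretable in $\Gamma$. Pp-constructibility is transitive (Barto et al., 2018). The Bodirsky–Pinsker conjecture says that a reduct of a finitely bounded homogeneous structure has its CSP in P unless it pp-constructs the triangle $K_3$.

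**Definition 2.3 (Formalism, Classified)**
A *formalism* is a structure $\mathfrak A$ with a finite set $\Lambda$ of first-order definable *base relations*. Its languages are the finite sets of first-order definable relations that contain $\Lambda$. It is *classified* if each of its languages has a CSP that is in P or NP-hard. □

**Proposition 2.4** The following formalisms are classified, and their CSPs are in NP.

1. A finite set with all relations, and $\Lambda=\emptyset$.
2. $(\mathbb Q;<)$, and likewise $(\mathbb Z;<)$, with $\Lambda=\emptyset$.
3. Allen's interval algebra, with the thirteen basic relations as $\Lambda$.
4. $(\mathbb R;+,\le,1)$ with $\Lambda_{lin}=\{x+y=z,\ x\le y,\ x=1\}$.

In case 4, the CSP is NP-hard if some relation is not a conjunction of Horn DLRs.

**Proof:** For 1, see Bulatov (2017) and Zhuk (2020). For 2, see Bodirsky and Kára (2010), and Bodirsky, Martin and Mottet (2018) together with 1. For 3, see Bodirsky et al. (2024). For 4, see Bodirsky, Jonsson and von Oertzen (2012). □

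The relations of case 4 are called *semilinear*. A *Horn DLR* is a disjunction of linear disequalities and at most one other linear relation.

We use the basic notions of universal algebra. All algebras are finite and idempotent. An operation is *cyclic* if it is invariant under cyclic shifts of its arguments. We call $\mathbf K$ *Taylor* if it has a cyclic term of every prime arity greater than $|K|$.

**Proposition 2.5** If $\mathbf K$ is not Taylor, then some subalgebra of $\mathbf K$ has a homomorphism onto a two-element algebra whose operations are all projections.

**Proof:** See Bulatov and Jeavons (2001) and Barto and Kozik (2012), or Zhuk (2024, Corollary 3). □

## 3. Combined Languages

Fix sorts $A_1,\dots,A_k$.

**Definition 3.1 (Coupling, Side, Combined language)**
A relation is *pure* if all its arguments have the same sort. Any other relation can be written as $R\subseteq\prod_{i\in J}A_i^{n_i}$ by grouping its arguments. It is a *coupling* if it is nonempty and is a finite union of *boxes* $\prod_{i\in J}X_i$ with $X_i\subseteq A_i^{n_i}$.

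Two tuples in $A_i^{n_i}$ are *$R$-equivalent* if replacing one by the other never affects membership in $R$. A coupling has finitely many equivalence classes. A nonempty union of classes in $A_i^{n_i}$ is a *side* of $R$.

A *combined language* is a language consisting of pure relations and couplings. □

A satisfiable Boolean combination of pure constraints from several sorts is a coupling. Its sides are Boolean combinations of those constraints.

**Example 3.2** Take starting points and ending points as two sorts. The algorithm of Drakengren and Jonsson in effect solves Horn DLRs on the first sort, together with the couplings $u^-\ne v^-\vee u^+\rho\,v^+$ for point relations $\rho$.

Now take reals and intervals. The coupling $x\le 0\vee I\prec J$ mentions only tractable relations. However, two copies of it, one with $I\prec J$ and one with $J\prec I$, define $x\le0\vee y\le0$. Together with $\Lambda_{lin}$, this is NP-hard. □

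**Theorem 3.3** Let $\Gamma$ be a combined language. At least one of the following holds.

1. $\Gamma$ simulates the one-in-three relation $\{100,010,001\}$, and so $CSP(\Gamma)$ is NP-hard.
2. For each $i$ there is a language $\Delta_i$ on $A_i$, consisting of the pure relations of $\Gamma$ on $A_i$ and some sides of couplings, such that $\Gamma$ simulates every $\Delta_i$, and $CSP(\Gamma)$ is solvable in polynomial time with oracles for $CSP(\Delta_1),\dots,CSP(\Delta_k)$.

To prove this, we route all communication between the sorts through a new finite sort.

**Definition 3.4 (The language $\Gamma^+$)**
Let $L$ be the finite set of all functions $u$ that assign to each coupling $R\in\Gamma$ a box $\prod_i u_{R,i}\subseteq R$ whose factors are sides of $R$. The language $\Gamma^+$ consists of the pure relations of $\Gamma$ and the relations
$$in_{R,i}=\{(u,\bar a)\mid u\in L,\ \bar a\in u_{R,i}\}.$$
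Variables of sort $L$ are *box variables*, and the others are *ordinary*. □

**Lemma 3.5**

1. A constraint $R(\bar x_i:i\in J)$ is equivalent to $\exists u\bigwedge_{i\in J} in_{R,i}(u,\bar x_i)$.
2. If the ordinary variables of an instance of $CSP(\Gamma^+)$ are given values, the extensions to a solution form a Cartesian product over the box variables.
3. A $\Gamma^+$-definable relation with no argument of sort $L$ is $\Gamma$-definable.

**Proof:** If a tuple belongs to $R$, the product of the classes of its parts is contained in $R$. This gives 1. Part 2 holds because no constraint contains two box variables.

For 3, each box variable $u$ and each coupling $R$ can be treated separately. Let $T_i$ be the set of tuples $\bar x$ for which $in_{R,i}(u,\bar x)$ occurs. If $T_i$ is empty, add such a constraint on fresh variables, which is harmless because sides are nonempty. Replace all these constraints by the constraints $R(\bar x_i:i\in J)$, one for each choice of $\bar x_i\in T_i$.

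The old constraints imply the new ones. Conversely, if the new ones hold, let $u_{R,i}$ be the union of the classes of the values of the tuples in $T_i$. These sides form a box inside $R$. □

**Definition 3.6 (Interface, Interface algebra)**
The *interface* $\mathcal I$ is the set of all $\Gamma^+$-definable relations on $L$. A *polymorphism* is an operation on $L$ that preserves every relation of $\mathcal I$.

Choose a unary polymorphism $r$ whose image $K$ has least possible size. Replacing $r$ by a power, assume that it fixes $K$ pointwise. The *interface algebra* $\mathbf K$ has universe $K$. Its operations are the restrictions of the polymorphisms that take their values in $K$ and are idempotent on $K$. □

The operations of $\mathbf K$ include the projections and are closed under composition. Which case of Theorem 3.3 we obtain depends on whether $\mathbf K$ is Taylor. If it is, each sort will act as one large constraint on the box variables.

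**Definition 3.7 (Oracle instance)**
Let $\mathbf K$ be any Taylor algebra, and let $\mathcal K$ be the finite set of quotients of its subalgebras. An *oracle instance* has finitely many variables $v$, with domains $\mathbf D_v\in\mathcal K$, and finitely many constraints. A constraint $C$ has a set of variables as its scope, and a subuniverse $R_C$ of the product of their domains as its relation.

The relation is accessible only through queries of the form "is $R_C\cap\prod_v B_v$ nonempty?", where each $B_v$ is a subuniverse of $\mathbf D_v$. □

**Theorem 3.8** For each fixed Taylor algebra $\mathbf K$, oracle instances can be decided in time polynomial in the number of variables and constraints.

Implicitly given relations have been studied under particular polymorphisms by Chen and Grohe (2010) and Bulatov et al. (2026). For our purpose, the restriction on the sets $B_v$ is essential. Finite-domain algorithms usually begin by discarding most operations of $\mathbf K$, which creates new subuniverses. Queries about those might be harder than $CSP(\Gamma)$ itself.

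We give the algorithm now and the technical notions in Section 5. Order $\mathcal K$ linearly, with smaller algebras first. The algorithm eliminates the last algebra $\mathbf M$ that occurs as a domain. When $\mathbf M$ has a least nonzero congruence $\mu$, it first solves the instance $\Theta/\mu$, in which all domains equal to $\mathbf M$ are factored by $\mu$. If $\mathbf M$ is not *central*, this turns out to be enough. Otherwise, the errors made in lifting a solution of $\Theta/\mu$ lie in an abelian group, and can be removed one at a time.

**Algorithm 3.9** (Solve)

```
    input  oracle instance Θ
1   if some domain or constraint is empty then reject
2   if all domains are singletons then accept
3   M ← the last domain of Θ;  U ← the variables with domain M
4   if M has distinct minimal nonzero congruences θ1, θ2 then
5       return Solve(Θ with each v in U split into v/θ1 and v/θ2)
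6   μ ← the least nonzero congruence of M
7   run the tests of Lemma 5.2; if a domain shrinks then goto 1
8   using Solve, delete all values unsupported by solutions of Θ/μ;
        if a domain shrinks then goto 1
9   if M is not central then accept
10  if M has no additive quotient with more than one element then
11      fix one variable of U as in Lemma 5.9 and goto 1
12  decide Θ by Lemma 5.10
```
□

## 4. Tractable Combinations

In this section we assume Theorem 3.8. For a polymorphism $f$, put $\alpha_f(c)=r(f(c,\dots,c))$ for $c\in K$.

**Lemma 4.1** The map $\alpha_f$ permutes $K$. The map $\nu_f=\alpha_f^{-1}r$ is a unary polymorphism, and the restriction $\hat f$ of $\nu_f f$ to $K$ is an operation of $\mathbf K$. If polymorphisms $f$ and $f'$ differ at only one point, then $\nu_f=\nu_{f'}$.

**Proof:** Put $e(x)=r(f(x,\dots,x))$. The image of $er$ cannot be smaller than $K$, so $e$ permutes $K$. Hence $\nu_f=e^jr$ for some $j$, and $\hat f$ is idempotent. For the last claim, two permutations that differ in at most one place are equal. □

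The set of $n$-ary polymorphisms, viewed as a relation indexed by $L^n$, belongs to $\mathcal I$. To define it, take one violated constraint for each of the finitely many other operations. Fix a defining instance of $CSP(\Gamma^+)$. The box variables indexed by $L^n$ are distinct, because the projections separate points.

A *witness* for $f$ is the tuple of values of all ordinary variables in a solution of this instance that extends $f$. Let $Z_n$ be the set of all witnesses. Lemma 3.5(2) gives the following.

> (W) Two polymorphisms with a common witness are joined by a sequence of polymorphisms in which neighbours differ at one point.

For each $i$, let $\Delta_i$ consist of the pure relations of $\Gamma$ on $A_i$ and the sides
$$X_{R,i,B}=\bigcup_{u\in B}u_{R,i},$$
where $R$ is a coupling involving $A_i$, and $B$ is a nonempty subuniverse of $\mathbf K$.

**Lemma 4.2** $\Gamma$ simulates $\Delta_i$.

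**Proof:** By (W) and Lemma 4.1, all unary polymorphisms $e$ with a given witness $z\in Z_1$ have the same map $\nu_e$. Call it $\nu_z$.

Let $\mathfrak P$ have domain $A_i\times Z_1$. Its relations hold only of tuples $((a_1,z),\dots,(a_l,z))$ with a common second component. A pure relation holds if it holds of $\bar a$. For $B=\{b_1,\dots,b_n\}$, the relation $X_{R,i,B}$ holds if there is an $n$-ary polymorphism $f$ such that

- $z$ is a witness for $x\mapsto f(x,\dots,x)$, and
- $in_{R,i}(u,\bar a)$ holds for $u=f(b_1,\dots,b_n)$.

These relations are $\Gamma^+$-definable, and hence $\Gamma$-definable. Note that $\nu_z(u)=\hat f(b_1,\dots,b_n)\in B$.

If $z_0$ is a witness for the identity, then $a\mapsto(a,z_0)$ is a homomorphism from $\Delta_i$ to $\mathfrak P$, since $f$ can be taken to be a projection.

Conversely, take a finite substructure of $\mathfrak P$. Elements with different $z$ are unrelated, so assume that $z$ is fixed. Form an instance of $CSP(\Gamma^+)$ with one ordinary variable for each element. Keep the pure constraints, and replace the $j$th constraint $X_{R,i,B_j}(\bar x)$ by $in_{R,i}(u_j,\bar x)$. This instance has a solution with $\nu_z(u_j)\in B_j$ for all $j$.

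The projection of its solution set to the box variables is in $\mathcal I$, and so is preserved by $\nu_z$. Thus it also has a solution with $u_j\in B_j$ for all $j$. That solution is a homomorphism to $\Delta_i$. □

**Lemma 4.3** If $\mathbf K$ is Taylor, then $CSP(\Gamma)$ is solvable in polynomial time with oracles for the problems $CSP(\Delta_i)$.

**Proof:** Rewrite each coupling constraint by Lemma 3.5(1), with a box variable of its own. The constraints involving sort $A_i$ define a relation $S_i\in\mathcal I$ on the box variables that occur in them. The instance is satisfiable exactly when $S_1,\dots,S_k$ have a common solution.

By applying $r$, we may require this solution to lie in $K$. The restrictions of the $S_i$ to $K$ are preserved by $\mathbf K$, so they form an oracle instance. Each box variable $u$ occurs in at most one constraint $in_{R,i}(u,\bar x)$ of sort $A_i$. A query to $S_i$ with nonempty sets $B_u$ is therefore answered by replacing that constraint with $X_{R,i,B_u}(\bar x)$ and calling $CSP(\Delta_i)$. Apply Theorem 3.8. □

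**Lemma 4.4** If $\mathbf K$ is not Taylor, then $\Gamma$ simulates the one-in-three relation.

**Proof:** Take the two-element algebra of Proposition 2.5, and let $c_0,c_1\in K$ represent its elements. For each polymorphism $f$, the operation $\hat f$ induces a projection on it. Let $\xi(f)$ be the index of that projection.

Suppose that binary polymorphisms $f,f'$ differ at one point. By Lemma 4.1, $\hat f$ and $\hat f'$ differ at no more than one point. If $\xi(f)\ne\xi(f')$, they would differ at both $(c_0,c_1)$ and $(c_1,c_0)$. So by (W), each witness $z\in Z_2$ determines a value $\xi(z)\in\{1,2\}$.

Let $T\subseteq Z_2^3$ hold of $(z_1,z_2,z_3)$ if, for some ternary polymorphism $f$, these are witnesses for
$$f(y,x,x),\qquad f(x,y,x),\qquad f(x,x,y),$$
regarded as operations of $(x,y)$. By Lemma 3.5(3), $T$ is $\Gamma$-definable.

Identifying variables does not change $\nu_f$. Hence $\xi(z_j)=2$ exactly when $j=\xi(f)$, and $z\mapsto\xi(z)-1$ is a homomorphism from $(Z_2;T)$ to the one-in-three relation. For the other direction, send $0$ and $1$ to witnesses for the first and second binary projections, and let $f$ range over the ternary projections. □

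The one-in-three problem is NP-hard (Schaefer, 1978), so Lemmas 4.2–4.4 prove Theorem 3.3.

The *product* of formalisms $(\mathfrak A_i,\Lambda_i)$ has domain $A_1\times\dots\times A_k$, with equality and the relations of $\mathfrak A_i$ interpreted on the $i$th coordinates. This is the algebraic product of Bodirsky et al. (2024). Its base relations are those of $\Lambda_i\cup\{=\}$ on the $i$th coordinates, for all $i$.

**Corollary 4.5** Let $(\mathfrak A_i,\Lambda_i)$, $1\le i\le k$, be classified formalisms.

1. Let $\Gamma$ be a combined language that contains every $\Lambda_i$, and whose pure relations and sides are first-order definable in the respective $\mathfrak A_i$. Then $CSP(\Gamma)$ is in P or NP-hard.
2. The product is classified.
3. Suppose that every $\mathfrak A_i$ is countable and ω-categorical, and that every language of every factor has its CSP in P or pp-constructs $K_3$. Then the same alternative holds for every language of the product.

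**Proof:** Part 1 follows from Theorem 3.3, since $\Delta_i$ is a language of the $i$th formalism.

Let $\Xi$ be a language of the product. Empty relations may be ignored. Write each variable as $k$ variables, one of each sort. Each relation then becomes a finite union of boxes with first-order definable factors, because such unions are closed under Boolean operations and projection. Let $\Gamma$ consist of these relations and the $\Lambda_i$. Then $CSP(\Xi)$ reduces to $CSP(\Gamma)$.

Conversely, represent an element of $A_i$ by any element of the product that has it as $i$th coordinate. With the coordinate equalities, every relation of $\Gamma$ becomes $\Xi$-definable. Thus $CSP(\Gamma)$ reduces to $CSP(\Xi)$, and $\Xi$ simulates whatever $\Gamma$ simulates. This gives 2.

For 3, suppose that $\Xi$ does not pp-construct $K_3$. The simulations in Theorem 3.3 now give pp-constructions. The one-in-three relation pp-constructs $K_3$, so case 2 of that theorem holds. By transitivity, no $\Delta_i$ pp-constructs $K_3$. Hence every $CSP(\Delta_i)$ is in P, and so is $CSP(\Xi)$. □

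**Corollary 4.6** Take any finite list of formalisms from Proposition 2.4 as separate sorts. Let $\Gamma$ consist of their base relations and finitely many Boolean combinations of their relations. Then $CSP(\Gamma)$ is in P or NP-complete.

**Proof:** Apply Corollary 4.5(1). For membership in NP, guess a box for each coupling constraint. □

**Corollary 4.7** Let $\Gamma$ be a finite set of interval relations, each a Boolean combination of rational linear relations among starting points and order relations among ending points. Suppose that $\Gamma$ contains $\Lambda_{lin}$ on starting points and the relation $u^+=v^+$. Then $CSP(\Gamma)$ is in P or NP-complete.

**Proof:** The conditions $v^-<v^+$ can always be met by adding one large constant to all ending points. Without them, $\Gamma$ is a language of the product of the semilinear formalism and a dense order. Apply Corollary 4.5(2). Membership in NP follows as above. □

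## 5. Correctness of the Algorithm

Fix a Taylor algebra $\mathbf K$. Terms, subuniverses and congruences refer to all operations of $\mathbf K$ unless we say otherwise.

The algorithm modifies constraints in five ways. It restricts them to subuniverses, projects them, factors them by congruences, splits variables, and relaxes a coordinate so that only its class modulo a congruence matters. In each case, a query to the new relation translates into one query to the old relation. The translation uses only intersections, images and preimages of subuniverses, so the query is legal.

### 5.1 Consistency

The following notions are from Zhuk (2020).

**Definition 5.1 (Cycle-consistent, Irreducible)**
A set of assignments is *subdirect* if every variable takes every value of its domain in it. A *path* is a sequence $v_0,C_1,v_1,\dots,C_l,v_l$ with $v_{j-1},v_j$ in the scope of $C_j$. It *connects* $a_0$ to $a_l$ if there are values $a_j$ such that each $(a_{j-1},a_j)$ lies in the corresponding binary projection of $C_j$.

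An instance is *cycle-consistent* if its constraints are subdirect and every closed path connects each value to itself. It is *linked* if any two values of any variable are connected by some closed path. It is *fragmented* if its variables split into two nonempty parts with no scope meeting both.

An instance is *irreducible* if every instance formed from projections of its constraints is fragmented, is linked, or has a subdirect solution set. □

**Lemma 5.2** In polynomial time, with recursive calls only on instances whose domains are all smaller than the largest domain of $\Theta$, we can either shrink a domain to a subuniverse without losing solutions, or establish that $\Theta$ is cycle-consistent and irreducible.

**Proof:** We check that Zhuk's tests need only legal queries. Unary and binary projections are found by queries with singletons. Shrink a domain if some constraint is not subdirect.

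Let $\rho_{uv}$ be the intersection of the projections of the constraints to $(u,v)$, with $\rho_{vv}$ equality. Repeatedly intersect $\rho_{uv}$ with the composition of $\rho_{ux}$ and $\rho_{xv}$. These relations remain subuniverses and retain all solutions. If $\rho_{vv}$ loses a pair, shrink $D_v$. Otherwise, at the fixed point, $\rho_{vv}$ is contained in the composition along every closed path at $v$. So $\Theta$ is cycle-consistent.

Next take a variable $v$ and a congruence $\theta\ne D_v^2$ of $\mathbf D_v$. Start with $I=\{v\}$ and the quotient map $f_v$. Suppose that $u\in I$ and $u'\notin I$ share a constraint, and that some function $f_{u'}$ satisfies $f_{u'}(b)=f_u(a)$ for all $(a,b)$ in its projection to $(u,u')$. Then add $u'$ to $I$. Continue as long as possible. Every $f_u$ is a homomorphism onto $\mathbf D_v/\theta$.

Let $\Theta_I$ be the projection of $\Theta$ to $I$. Fixing one value in $\Theta_I$ confines every variable $u$ to one fibre of $f_u$, which is a proper subuniverse. So recursion finds the values that occur in solutions of $\Theta_I$. If one is missing, shrink that domain.

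Suppose that no choice of $v,\theta$ shrinks a domain. Let $\Theta'$ be formed from projections of constraints, and be neither fragmented nor linked. Choose $v$ at which linkedness fails. Let $\theta$ relate the values connected by closed paths of $\Theta'$ at $v$. By cycle-consistency, $\theta$ is a directed union of subuniverses and an equivalence relation, so it is a congruence.

For a variable $u$ of $\Theta'$ and $a\in D_u$, let $g_u(a)$ be the unique $\theta$-class to which $a$ is connected in $\Theta'$. If $u\in I$, go from $u$ to $v$ along the edges used to build $I$, and return within $\Theta'$. This closed path connects $a$ to itself, so $f_u(a)=g_u(a)$. Every neighbour $u'$ of $u$ in $\Theta'$ can therefore be added to $I$, using $g_{u'}$.

Thus $I$ contains all variables of $\Theta'$. Solutions of $\Theta_I$ restrict to solutions of $\Theta'$, so the solution set of $\Theta'$ is subdirect. □

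An idempotent operation $w$ of arity $m\ge3$ is a *weak near-unanimity* operation if the value of $w(x,\dots,x,y,x,\dots,x)$ does not depend on the position of $y$. Write $x\circ y$ for this value. The operation is *special* if $x\circ(x\circ y)=x\circ y$.

A congruence $\sigma$ of the one-operation algebra $(M;w)$ is *perfect linear* if the following hold.

- Among the subuniverses of $(M;w)^2$ that properly contain $\sigma$ and are unions of products of $\sigma$-classes, there is a least one, $\sigma^*$.
- For some prime $p$ dividing $m-1$, there is a subuniverse $\zeta$ of $(M;w)^2\times(\mathbb Z_p;x_1+\dots+x_m)$ that projects onto $\sigma^*$, such that each $(a,b,z)\in\zeta$ has $z=0$ exactly when $(a,b)\in\sigma$.

**Proposition 5.3** Let $w$ be a special weak near-unanimity operation. Let $\Theta$ be a cycle-consistent irreducible instance over nonempty domains $(D_v;w)$, with no solution. Then there are an instance $\Upsilon$ whose solution set is not subdirect, and a domain-preserving map $\pi$ from its variables to those of $\Theta$, such that every constraint $\rho(x_1,\dots,x_n)$ of $\Upsilon$ satisfies the following.

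1. $\rho(\pi x_1,\dots,\pi x_n)$ is always true or follows from a single constraint of $\Theta$.
2. For each $j$, membership in $\rho$ depends on the $j$th entry only through its class modulo some perfect linear congruence of $(D_{x_j};w)$.

**Proof:** See Zhuk (2024, Section 3), whose terminology we use in this proof. Weaken $\Theta$ to a crucial instance. Weakenings and expanded coverings inherit cycle-consistency and irreducibility (Section 3.2 there). Apply the main inductive theorem of Section 3.3 with the trivial reduction. It says that the crucial instance either has a subdirect solution set, which is impossible here, or has an expanded covering with a linked connected subinstance $\Upsilon$ whose solution set is not subdirect.

Property 1 follows from the definition of an expanded covering. The constraints of a connected instance are rectangular, and their induced congruences are perfect linear by Lemma 34(p) there. This is property 2. □

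### 5.2 Central Algebras

Proposition 5.3 concerns one operation, whereas our queries must respect all of $\mathbf K$. We close this gap by choosing $w$ so that its linear behaviour reflects a property of the whole algebra. Write $0_M$ for the equality relation on $M$, and call its members *diagonal* pairs.

**Definition 5.4 (Pattern, Central)**
A *pattern* on $\mathbf M\in\mathcal K$ is a relation $S$ with $0_M\subseteq S\subseteq M^2$, together with a map $\chi$ from $S$ onto some $\mathbb Z_p$, $p$ prime, that vanishes on $0_M$. A term $f$ *respects* the pattern if it preserves $S$ and there are coefficients $\lambda_j$ with
$$\chi(f(s_1,\dots,s_n))=\sum_j\lambda_j\chi(s_j)\qquad(s_1,\dots,s_n\in S).$$

A pair $(a,b)\in M^2$ is *central* if, for all terms $t$ and tuples $\bar e,\bar e'$,
$$t(a,\bar e)=t(b,\bar e)\quad\text{implies}\quad t(a,\bar e')=t(b,\bar e').$$
An algebra $\mathbf M$ with least nonzero congruence $\mu$ is *central* if $\mu$ contains a central pair of distinct elements. □

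If a cyclic term respects a pattern, its coefficients are equal and have sum $1$. In particular, they are nonzero.

**Lemma 5.5** $\mathbf K$ has a special weak near-unanimity term $w$, of arity $m\ge\max(3,|K|)$, such that every pattern respected by $w$ is respected by all cyclic terms.

**Proof:** There are finitely many patterns. For each one that some cyclic term fails to respect, choose such a term. Add a cyclic term of arity at least $\max(3,|K|)$. Combine these terms using
$$f*g=f(g(\bar x_1),\dots,g(\bar x_n)),$$
where the tuples $\bar x_j$ are disjoint. The result $w_0$ is a weak near-unanimity term.

Taking $*$-powers of $w_0$ iterates the maps $y\mapsto x\circ y$, so some power $w$ is special. By idempotence, each chosen term is obtained from $w$ by identifying variables. It therefore respects every pattern that $w$ respects. □

Fix this $w$. The next lemma is the main step.

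**Lemma 5.6** Let $\mathbf M\in\mathcal K$ have least nonzero congruence $\mu$. If some perfect linear congruence $\sigma$ of $(M;w)$ does not contain $\mu$, then $\mathbf M$ is central.

**Proof:** *Step 1: a pattern.* The relation $\zeta$ is the graph of a function $\chi$ on $\sigma^*$. Indeed, let $(a,b,z),(a,b,z')\in\zeta$. Applying $w$ to copies of these and one copy of $(a,a,0)$ gives both $(a,b\circ a,0)$ and $(a,b\circ a,z-z')$. So $z=z'$.

By minimality, $\sigma^*$ is symmetric and is contained in the relational product $\sigma\mu\sigma$. Hence $S=\sigma^*\cap\mu$ contains a pair $(a,b)\notin\sigma$, which we now fix. We have $\chi(a,b)\ne0$ and $(b,a)\in S$. The set $\chi(S)$ is closed under addition, so it is $\mathbb Z_p$. Thus $(S,\chi)$ is a pattern respected by $w$, and so by all cyclic terms.

Let $J$ be the set of pairs
$$(t(a,b,\bar e'),\ t(b,a,\bar e')),$$
where $\bar e'$ is arbitrary and $t$ is a term for which some $\bar e$ makes $t(x,y,\bar e)$ constant on $\{a,b\}^2$. This is a reflexive symmetric subuniverse of $\mu$. For closure under operations, give the terms disjoint parameter variables.

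*Step 2: $\chi$ vanishes on $J\cap S$.* Suppose that $t,\bar e,\bar e'$ produce $q\in S$ with $\chi(q)\ne0$. Let $n$ be the arity of $t$, and let $c$ be a cyclic term of prime arity $P>\max(n,|K|)$. With indices modulo $P$, the term
$$V(\bar y)=c\big(t(y_{h+1},\dots,y_{h+n}):h=0,\dots,P-1\big)$$
is cyclic. Obtain $F(x_1,x_2,\bar y)$ from $V$ by replacing the argument for $h=0$ with $t(x_1,x_2,y_3,\dots,y_n)$. Put $N=P+2$.

Let $\beta\in M^N$ assign $\bar e$ to $y_3,\dots,y_n$, and $a$ to all other arguments of $F$. Define $\beta'$ in the same way from $\bar e'$. Identify elements of $M$ with diagonal pairs, and put $s_1=(a,b)$ and $s_2=(b,a)$. We have the following.

- If one entry of $\beta$ is replaced by $s_1$ or $s_2$, then $F$ takes a value in $S$. Indeed, $F$ agrees with $V$ there: either $(x_1,x_2)=(y_1,y_2)$, or these four arguments take values in $\{a,b\}$ and the parameters are $\bar e$.
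- $F(s_1,s_2,\beta_3,\dots,\beta_N)$ is diagonal.
- $F(s_1,s_2,\beta'_3,\dots,\beta'_N)$ is the value of $c$ on $q$ and some diagonal pairs. So it lies in $S$, and its $\chi$-value is nonzero.

Take a cyclic term $c'$ of prime arity $Q>3\cdot4^N$, and form the cyclic term
$$W(\bar z)=c'\big(F(z_{h+4},z_{h+4^2},\dots,z_{h+4^N}):h\in\mathbb Z_Q\big).$$
We evaluate $W$ on two tuples from $S^Q$. In both, position $4^i$ receives $s_i$ for $i=1,2$, and position
$$4^i-4^j+4^l\qquad(i\in\{1,2\},\ j\ne i,\ l\ne j)$$
receives $\beta_l$. The positions $4^l$ with $l\ge3$ receive $\beta_l$ in the first tuple and $\beta'_l$ in the second. All remaining positions receive $a$.

These instructions are consistent. A sum of at most three powers of $4$ determines its summands. So no displayed position is among $4,\dots,4^N$, and two different descriptions of the same position differ by exchanging $i$ and $l$. In that case both prescribe $\beta_1=\beta_2=a$.

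Consider the arguments of $c'$. For $h=4^i-4^j$ with $i\in\{1,2\}$ and $j\ne i$, both evaluations apply $F$ to $\beta$ with $s_i$ in place $j$. For every other $h\ne0$, both give diagonal pairs. For $h=0$, they give members of $S$ with different $\chi$-values. Since $c'$ respects the pattern, the two values of $W$ have different $\chi$-values.

But $W$ also respects the pattern, and its two inputs have the same $\chi$-value in every position. This is a contradiction.

*Step 3: $J=0_M$.* Otherwise the transitive closure of $J$ is a nonzero congruence inside $\mu$, and so equals $\mu$. There is then a $J$-chain $a=u_0,\dots,u_l=b$. By repeating elements, make $l$ a prime greater than $|K|$. For a cyclic term $c$ of arity $l$, the pair
$$\big(c(u_0,\dots,u_{l-1}),\ c(u_1,\dots,u_l)\big)=c\big((a,b),(u_1,u_1),\dots,(u_{l-1},u_{l-1})\big)$$
lies in $J\cap S$ and has nonzero $\chi$-value. This contradicts Step 2.

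Applying $J=0_M$ to terms that ignore their second argument shows that $(a,b)$ is central. □

Call an algebra *additive* if $w$ acts on it as $x_1+\dots+x_m$ for some abelian group. Idempotence gives $(m-1)x=0$, so the term
$$d(x,y,z)=w(x,y,\dots,y,z)$$
acts as $x-y+z$. Hence nonempty subuniverses are cosets, and subalgebras, quotients and products of additive algebras are additive.

The following is a standard construction of commutator theory. We include the short proof that is available here.

**Lemma 5.7** If $\mathbf M$ is central, there are an additive algebra $\mathbf G$ and a homomorphism $\delta$ from the subalgebra $\mu$ of $\mathbf M^2$ onto $\mathbf G$ with $\delta^{-1}(0)=0_M$.

**Proof:** Let $(a,b)\in\mu$ be central with $a\ne b$. Let $T$ be the set of its images under unary polynomials. This is a reflexive subuniverse of $\mu$, and all its pairs are central.

Suppose that $(u,u')\in T$ and $e\circ u=e\circ u'$ for some $e$. By weak near-unanimity and centrality, replacing $u$ by $u'$ in any argument never changes the value of $w$. Idempotence gives $u=u'$.

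For $(u,v)\in T$, apply this to the pairs $(u,v\circ u)$ and $(u\circ v,v)$ of $T$. Since $w$ is special, we get $v\circ u=u$ and $u\circ v=v$. Thus, for $(u,v),(v,x)\in T$,
$$d((u,u),(u,v),(v,v))=(v,u),\qquad d((u,v),(v,v),(v,x))=(u,x).$$
So $T$ is a congruence, and $T=\mu$.

Let $\mathbf G$ be the quotient of $\mu$ by the congruence generated by identifying all diagonal pairs, and let $\delta$ be the quotient map. Every member of $\mu$ is a polynomial image of $(a,b)$. By centrality, a unary polynomial of $\mu$ that maps one diagonal pair into $0_M$ therefore maps all of them into $0_M$. Hence $0_M$ is a whole class, which we call $0$.

Put $g+g'=d(g,0,g')$. The identities above give
$$w(0,\dots,g,\dots,0)=g,\qquad w(g,\dots,g,0)=0,\qquad \delta(u,v)+\delta(v,x)=\delta(u,x).$$
Let $g_j=\delta(u_j,v_j)$. Pass from $w(\bar u)$ to $w(\bar v)$ by changing one argument at a time. The step that changes argument $j$ has $\delta$-value $g_j$. So $w(\bar g)$ is the sum of the $g_j$, in any order and with any bracketing. As $m\ge3$, addition is commutative and associative. It has neutral element $0$, and $(m-1)g=0$ provides inverses. □

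### 5.3 The Final Steps

Assume that the algorithm has reached line 9. Then $\Theta$ is cycle-consistent and irreducible, and $\Theta/\mu$ has a subdirect solution set.

An *approximate solution* is an assignment $s$ together with a tuple $t^C\in R_C$ for each constraint $C$, such that $t^C_v=s_v$ for $v\notin U$ and $(s_v,t^C_v)\in\mu$ for $v\in U$. Approximate solutions form an algebra. Every value of every variable $v$ occurs as $s_v$ in one of them.

**Lemma 5.8** If $\mathbf M$ is not central, then $\Theta$ has a solution.

**Proof:** Otherwise, take $\Upsilon$ and $\pi$ from Proposition 5.3. By property 2 and Lemma 5.6, the constraints of $\Upsilon$ depend on a variable $x$ with $\pi x\in U$ only through its $\mu$-class. By property 1, every approximate solution then gives a solution $x\mapsto s_{\pi x}$ of $\Upsilon$. So the solution set of $\Upsilon$ is subdirect, a contradiction. □

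Now let $\mathbf M$ be central. List the pairs $(C,v)$ with $v\in U$ in the scope of $C$, and let $N$ be their number. The *error* of an approximate solution is the vector $(\delta(s_v,t^C_v))\in G^N$. The error map is a homomorphism, and the solutions of $\Theta$ correspond to error zero.

**Lemma 5.9** Suppose that $\mathbf M$ has no additive quotient with more than one element. Let $a_0=w(u_1,\dots,u_m)$, where the $u_j$ include all elements of $M$, and let $v\in U$. If $\Theta$ has a solution, then it has one with $s_v=a_0$.

**Proof:** Let $E$ be the set of all errors, and let $E_a$ be the set of errors that occur with $s_v=a$. These are nonempty cosets. Let $H$ be the sum of the subgroups underlying the $E_a$.

Relate two errors if they lie in a common $E_a$. The transitive closure of this relation is a congruence of $E$. Sending $a$ to the class of $E_a$ maps $\mathbf M$ homomorphically onto the quotient. That quotient is additive, so it has one element. It follows that $E$ lies in a single coset of $H$.

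But $E_{a_0}$ contains $E_{u_1}+\dots+E_{u_m}$, which is a full coset of $H$. Hence $E_{a_0}=E$. □

The last case adapts Zhuk's idea of finding linear conditions one at a time.

**Lemma 5.10** Suppose that $h$ maps $\mathbf M$ homomorphically onto an additive algebra $\mathbf Y$ with $|Y|>1$. Then $\Theta$ can be decided in polynomial time, with recursive calls only on instances whose domains all precede $\mathbf M$.

**Proof:** Let $W_j\subseteq Y^U$ consist of the vectors $(h(s_v))_{v\in U}$ of the approximate solutions whose first $j$ error coordinates vanish. Each $W_j$ is empty or a coset. The instance $\Theta$ is satisfiable exactly when $W_N\ne\emptyset$. We compute these cosets in turn, representing each by a point and a list of generators of its subgroup.

Whether $W_0$ has a point with prescribed values $y_v$ on some coordinates is decided by a recursive call on $\Theta/\mu$, with each such $v$ restricted to the image of $h^{-1}(y_v)$. Find one point $y$ by fixing coordinates successively. Then, for each coordinate and each value, find if possible a point with that value which agrees with $y$ on all earlier coordinates. The differences from $y$ generate the subgroup of $W_0$.

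Membership of a given vector $y$ in $W_j$ is also decided by recursion. Relax the constraints modulo $\mu$ at the pairs $(C,v)$ after the $j$th, and restrict every $v\in U$ to the proper subuniverse $h^{-1}(y_v)$.

Suppose that $W_{j-1}$ is known. Recording the $j$th error coordinate as well gives a coset in $Y^U\times G$, with projection $W_{j-1}$ and zero fibre $W_j$. So $W_j$ is empty or has index at most $g=|G|$ in $W_{j-1}$.

Every coset of a subgroup of index at most $g$ contains a sum of fewer than $g$ generators. By Schreier's lemma, the subgroup is generated by signed sums of fewer than $2g$ generators. Hence $W_j$ is spanned by those of its points that differ from the known point of $W_{j-1}$ by a signed sum of at most $3g$ generators.

Test all these polynomially many points. If none passes, $W_j$ is empty. Otherwise, discard redundant generators by linear algebra over $Y$, which leaves at most $|U|\log_2|Y|$. □

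**Proof of Theorem 3.8:** Line 5 preserves satisfiability because $\theta_1\cap\theta_2=0_M$. Lines 7 and 8 lose no solutions. Lines 9–12 are correct by Lemmas 5.8–5.10.

Each return to line 1 shrinks a domain, so there are at most $|K|$ returns per variable. Each pass makes polynomially many recursive calls, on instances with at most twice as many variables and no more constraints. All domains of these instances precede $\mathbf M$. The recursion depth is thus at most the constant $|\mathcal K|$, and the running time is polynomial. □

## 6. Metric Time and the Boundary of Tractability

When one sort carries linear programming, the interface algebra can be replaced by a geometric condition. Let $\Gamma$ be a combined language on the sorts $\mathbb R$ and $A$. Assume that it contains $\Lambda_{lin}$, and that its pure relations and sides on $\mathbb R$ are semilinear.

**Definition 6.1 (Almost convex, Shadow)**
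Following Drakengren and Jonsson (1997), a subset of $\mathbb R^n$ is *almost convex* if it omits only finitely many points of each segment whose ends it contains.

The *shadow* $\Gamma^\flat$ consists of the pure relations of $\Gamma$ on $A$ and the relations
$$\{\bar a\mid R(\bar x,\bar a)\text{ for some }\bar x\in P\},$$
where $R\in\Gamma$ is a coupling and $P$ is a closed rational polyhedron. □

The shadow is finite, since each new relation is a union of $R$-classes.

**Theorem 6.2** If all $\Gamma$-definable relations on $\mathbb R$ are almost convex, then $CSP(\Gamma)$ and $CSP(\Gamma^\flat)$ are polynomial-time Turing equivalent. Otherwise $CSP(\Gamma)$ is NP-hard.

**Proof:** Definable relations on $\mathbb R$ are semilinear. Conjunctions of Horn DLRs are almost convex (Drakengren and Jonsson, 1997, Lemma 5.8), so hardness follows from Proposition 2.4. Closed rational polyhedra are $\Lambda_{lin}$-definable, so $CSP(\Gamma^\flat)$ reduces to $CSP(\Gamma)$. It remains to give the converse reduction.

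For each relation with real arguments, fix a finite arrangement of rational hyperplanes such that membership depends on those arguments only through their relatively open cell. Call an intersection of closed half-spaces of the arrangement a *tile*. For each constraint $C$ with real arguments $\bar x_C$, maintain a tile $P_C$, initially the whole space. Consider two sets:

- the polyhedron $P$ of assignments to the real variables with $\bar x_C\in P_C$ for all $C$;
- the set $S$ of tuples $(\bar y_C)\in\prod_C P_C$ for which the constraints, with the private values $\bar y_C$ in place of $\bar x_C$, have a common solution on $A$.

Reject if either set is empty. Otherwise replace $P_C$ by the least tile containing the corresponding projection of $P$, or of $S$, and repeat until neither replacement changes anything.

No solution is lost, and each tile shrinks a bounded number of times. The tiles for $P$ are found by linear programming. Those for $S$ are found by testing one rational point of each cell of $P_C$, using the oracle for the shadow.

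We claim that the instance is satisfiable at the fixed point. The set $S$ is $\Gamma$-definable, so it is almost convex and its closure is convex. Both $S$ and its closure are unions of cells of the product arrangement. The closure is therefore a polyhedron whose affine hull and facets are spanned by cells. So it is an intersection of closed half-spaces of that arrangement.

Each such half-space involves a single constraint. Thus the closure of $S$ is a product of tiles, and at the fixed point it equals $\prod_C P_C$.

Choose $x\in P$ that satisfies no hyperplane equation of any constraint unless all of $P$ satisfies it. Every hyperplane of $C$ through $\bar x_C$ then contains $P_C$. So the cell of $(\bar x_C)_C$ is a relatively open subset of $\prod_C P_C$. This cell meets $S$, and hence is contained in $S$. Therefore $x$ extends to a solution. □

## 7. Discussion

With all factors equal to $(\mathbb Q;<)$, Corollary 4.5 derives the dichotomy of Bodirsky et al. (2024) for its powers from that of Bodirsky and Kára (2010). It does not give their explicit description of the tractable languages. More generally, the interface is defined by infinitely many instances, and we give no procedure for deciding whether its algebra is Taylor.

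The proof uses two restrictions. There must be finitely many couplings, so that $L$ is finite. The sorts must also have separate variables, because Lemma 3.5(3) combines tuples from different sorts freely. This is why the product includes the coordinate equalities. In particular, Corollary 4.7 does not cover comparisons between a starting point and an ending point, or constraints on durations, since these are not finite unions of boxes.

## 8. Conclusions

Joining constraint languages over separate variables by finitely many Boolean rules either causes NP-hardness or adds only polynomial overhead to the unmixed languages that the combination simulates. Complexity dichotomies therefore pass to such combinations and to products. When one of two parts is a semilinear language containing linear programming, almost convexity is necessary for tractability unless P = NP, and it suffices to reduce the problem to the other part.
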